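\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{MUSE: Constant-Factor Incentive Mechanisms for Submodular Hiring with Unrelated Costs and Separate Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federated learning platform serves many requesters, each with its own budget and its own limits on which workers it can combine. Published budget-feasible mechanisms for such platforms give each worker one private cost, whatever task she performs. We study \emph{unrelated costs}: each worker has a separate private cost for every requester and can serve at most one of them. The objective is a public monotone submodular function of the set of hired workers. We show that a constant fraction of the full-information optimum can be obtained truthfully, for any number of requesters, with every budget respected in every run.

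For arbitrary downward-closed compatibility constraints we give a universally truthful $20$-approximation, and a deterministic $16$-approximation if no cost exceeds the corresponding budget. These two mechanisms may take exponential time. For matroid constraints we give a universally truthful $600$-approximation in polynomial time. For additive values and group caps, wages posted to randomly ordered workers approach the optimal fraction $1-1/e$, provided the optimum is much larger than the largest value times the number of budgets and caps. Finally, if the additive value of a worker may vary by a factor $\kappa\ge2$ across requesters, the best universally truthful ratio is $\Theta(\log\kappa)$.
\end{abstract}

\section{Introduction}
In federated learning (FL), requesters train models on data that stay with the workers who own them. Training is costly, only the worker knows her cost, and a requester cannot pay more than its budget. Deciding whom to hire and what to pay is therefore a problem of budget-feasible mechanism design, which Singer \cite{singer} posed for a single buyer. With one buyer, truthful mechanisms achieve a constant approximation for every monotone submodular objective \cite{singer,cgl,hanlu}.

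Liu \emph{et al.} \cite{care} added two features of real platforms to this model. There are many requesters, whose budgets need not be pooled. Also, each requester may hire only a limited number of workers from each group of incompatible workers. For separate budgets and additive reputations, their mechanism CARE-NO has ratio $(2\alpha+1)\varepsilon\lceil\log_\varepsilon(v_{\max}/v_{\min})\rceil$. Here $\varepsilon>1$ is a parameter, $v_{\max}/v_{\min}$ is the range of reputations, and $\alpha$ can be as large as the number of requesters.

However, that model omits two effects. First, \emph{costs depend on the task}. One requester trains a small model, another a large one, and a third needs data that the worker can hardly supply. Second, \emph{data overlap}, so a worker adds less once similar workers have been hired. The first effect changes the nature of the problem. A worker's private information becomes a vector, and monotone allocation with threshold payments no longer suffices for truthfulness. In the closest multi-parameter model, where a seller may supply several items to one buyer, no mechanism has a constant ratio against the optimum \cite{nps}.

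\noindent\textbf{Our Goal and Contributions.}
We ask whether Singer's constant-factor guarantee survives when all of these features are present, and we show that it does. We call our designs \textbf{M}echanisms for \textbf{U}nrelated costs and \textbf{SE}parate budgets (MUSE). They must overcome three difficulties.
\textit{1) Workers choose among requesters:} We cannot serve the requesters one after another, since a worker would decline an early offer to wait for a better one. Nor can we drop winners to repair a budget, since a dropped worker would have preferred another requester.
\textit{2) Many interdependent wage levels:} The right wage level for one requester depends on whom the others hire, and a sample of workers need not be representative for any given requester.
\textit{3) Many hard budgets:} A requester may afford only a few workers, so its spending need not concentrate.

Our analyses exploit one fact: a worker who turns down one requester for another still counts in the objective. Our contributions are as follows.
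\begin{itemize}
\item For monotone submodular objectives and arbitrary downward-closed constraints, MUSE-R is a universally truthful $20$-approximation. Under the assumption of \cite{care} that costs do not exceed budgets, MUSE-D is a deterministic $16$-approximation. Both may take exponential time (Theorem~\ref{thm:general}). To our knowledge, these are the first constant ratios for separate budgets with unrelated costs.
\item For monotone submodular objectives and matroid constraints, which include the group caps of \cite{care}, MUSE-M is a universally truthful $600$-approximation in polynomial time (Theorem~\ref{thm:matroid}). It needs no bound on the costs.
\item For group caps, MUSE-L posts wages to randomly ordered workers and collects no bids. In large markets its guarantee approaches $1/2$ for monotone submodular values and the optimal $1-1/e$ for additive values (Theorem~\ref{thm:large}). Here ``large'' means that the optimum far exceeds the largest individual value times the number of budgets and caps.
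\item A common objective is necessary. If the additive value of each worker may vary by a factor $\kappa\ge 2$ across requesters, the optimal universally truthful ratio is $\Theta(\log\kappa)$ (Theorem~\ref{thm:spread}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the problem. Sections~\ref{sec:general}--\ref{sec:spread} prove the four theorems in order, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
\textbf{Mechanisms for Several Requesters.}
The closest work is \cite{care}. Its model is the special case of ours with additive values, group caps, and one cost per worker that is at most every budget. Earlier multi-buyer mechanisms \cite{wu,liu} also use one cost per seller and have no compatibility constraints.

\textbf{Budget Feasible Mechanisms.}
For one buyer with a monotone submodular objective, Han and Lu \cite{hanlu} recently obtained ratio $3.796$. Bei \emph{et al.} \cite{bcgl} used random sampling to handle XOS objectives, and Amanatidis \emph{et al.} \cite{aks} added feasibility constraints. Anari \emph{et al.} \cite{agn} showed that $1-1/e$ is the optimal fraction for additive values in large markets. Posted prices for randomly ordered sellers were studied in \cite{bks,red}. All of these works have one budget and one cost per seller. Neogi \emph{et al.} \cite{nps} allow sellers with many items and obtain constant ratios against a weaker benchmark. Our workers have many options but take only one, and we compete with the optimum itself.

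\textbf{Techniques We Build On.}
Wages proportional to marginal value, and a fallback that hires a single worker, come from \cite{singer,cgl}. Running a greedy algorithm on a sample and coupling it with the other workers is due to Korula and P\'al \cite{kp}; see \cite{mtw} for submodular objectives. Budget-weighted logarithms go back to Eisenberg and Gale \cite{eg}. Logarithmic potentials and marginal-contribution payments for one buyer appear in \cite{hanlu,comp}, and VCG payments under a budget appear in \cite{nps}. MUSE-L uses the wage distribution of \cite{agn}, rescaled. Its accounts are a form of online dual pricing \cite{blm}, related to the way \cite{red} limits the time spent at each price level.

What is new here is the credit system that lets competing requesters share a submodular objective, the learning of all wage levels without concentration for any one requester, and the rule that gives all offers to a worker the same shadow price.

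\section{System Model and Problem Definition}\label{sec:model}
\subsection{System Model}
Requesters publish their tasks, budgets and constraints. Each worker reports what every task would cost her. The platform assigns workers to requesters and sets wages, and each requester pays its own workers.

\subsection{Problem Definition}
There is a set $N$ of $n$ workers, and there are $m$ requesters. Requester $j$ has budget $B_j>0$. For a vector $x$ and a set $X$, we write $x(X)=\sum_{i\in X}x_i$.

\textbf{Compatibility Constraints:}
Requester $j$ has a nonempty family $\F_j\subseteq2^N$ that is closed under taking subsets. An \emph{assignment} consists of disjoint sets $S_j\in\F_j$. We write $S$ both for the assignment and for $\bigcup_jS_j$. Under \emph{group caps}, $N$ is partitioned into groups $G_1,\dots,G_L$, and $\F_j$ requires $|S_j\cap G_l|\le\tau_{lj}$ for given integers $\tau_{lj}\ge0$. These families are matroids. General families also cover arbitrary conflict graphs.

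\textbf{Incomplete Information:}
Worker $i$ has a private cost $c_{ij}\in[0,\infty]$ for each requester $j$. Everything else is public. If $j$ hires her at wage $p_i$, her utility is $p_i-c_{ij}$. An unhired worker is paid nothing and has utility zero.

\textbf{The Objective:}
The value of an assignment is $f(S)$, where $f:2^N\to\mathbb{R}_{\ge0}$ is monotone and submodular with $f(\emptyset)=0$. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$. The benchmark $\OPT$ is the largest value of an assignment $O$ with $\sum_{i\in O_j}c_{ij}\le B_j$ for all $j$. We fix such an optimal $O$ throughout.

\textbf{Incentive Mechanism:}
We call a deterministic mechanism \emph{admissible} if it has three properties.
\textbf{(1) Truthfulness:} reporting her true cost vector is a dominant strategy for each worker.
\textbf{(2) Individual Rationality:} a truthful worker has nonnegative utility.
\textbf{(3) Budget Feasibility:} each requester $j$ pays at most $B_j$, for all reports.
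A randomized mechanism is admissible if it is a distribution over admissible deterministic ones; in particular, it is universally truthful. A mechanism is a \emph{$\rho$-approximation} if $\E f(S)\ge\OPT/\rho$ on every instance.

Several mechanisms approach each worker once with a \emph{menu} of wage offers. She takes the offer of highest utility if that utility is nonnegative, with ties broken by index. Such a mechanism is truthful and individually rational whenever no worker's report affects her own menu.

We use three standard facts. For an ordered set $X$, let $X_{<i}$ denote the members that precede $i$.

\begin{lemma}\label{lem:basic}
(i) If $u_i\le f(i\mid X_{<i})$ for all $i\in X$, then $u(Z)\le f(Z)$ for all $Z\subseteq X$.
(ii) $f(X)\le f(S)+\sum_{i\in X\setminus S}f(i\mid S)$ for all sets $X,S$.
(iii) Let $X$ be independent in a matroid, let $Y$ be any set, and let $w\ge0$. If each $i\in X$ is spanned by the members of $Y$ of weight at least $w_i$, then $w(X)\le w(Y)$.
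\end{lemma}
\begin{proof}
Parts (i) and (ii) follow from submodularity and monotonicity by adding elements one at a time. For (iii), comparing ranks gives $|\{i\in X:w_i\ge\theta\}|\le|\{i\in Y:w_i\ge\theta\}|$ for every $\theta>0$. Integrate over $\theta$.
\end{proof}

\section{The General Compatibility Setting}\label{sec:general}
The mechanisms of this section first find a scale for each requester, namely the value of one worker that it could hire. They then run a VCG auction in which each requester's bonus grows logarithmically on that scale.

\subsection{Design of SINGLE and REHEARSE}
To scan workers in \emph{greedy order} relative to a growing set, we repeatedly take the unscanned worker with the largest marginal value to the current set, breaking ties by index. By submodularity, the marginal values at scanning time are nonincreasing.

SINGLE scans all workers in greedy order relative to the set hired so far. If worker $i$ has positive marginal value, she is offered $B_j$ by every requester $j$ that has hired nobody and has $\{i\}\in\F_j$. This mechanism is deterministic and admissible. Let $S^0$ be its output.

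\begin{lemma}\label{lem:single}
Let $X$ be an assignment with $|X_j|\le1$ and $c_{ij}\le B_j$ for all $j$ and all $i\in X_j$. Then $f(X)\le2f(S^0)$.
\end{lemma}
\begin{proof}
Let $g_i$ be the marginal value of $i$ when she is scanned. If $i\in X_j$ is unhired and $g_i>0$, then $j$ had already hired some $i'$, and $g_{i'}\ge g_i$. Hence $\sum_{i\in X\setminus S^0}f(i\mid S^0)\le g(S^0)=f(S^0)$. Apply Lemma~\ref{lem:basic}(ii).
\end{proof}

REHEARSE (Algorithm~\ref{alg:rehearse}) is a simulation that hires nobody. It takes a sample $A\subseteq N$ and a rule that says when a requester is \emph{open} to a worker. The members of $K_j$ are the \emph{candidates} of $j$, and $K=\bigcup_jK_j$.

\begin{algorithm}[t]
\footnotesize
\caption{\textbf{REHEARSE}$(A,\text{rule})$}\label{alg:rehearse}
$T_j\leftarrow\emptyset$ and $K_j\leftarrow\emptyset$ for all $j$\;
\For{$i\in N$ in greedy order relative to $T=\bigcup_jT_j$}{
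 $w_i\leftarrow f(i\mid T)$\;
 \If{$w_i>0$ and some requester is open to $i$}{
  Let $j$ be the first open requester and add $i$ to $K_j$\;
  If $i\in A$, add $i$ to $T_j$\;
 }
}
\end{algorithm}

Our rules for $i$ and $j$ use only public data, $c_{ij}$, $w_i$, and the current set $T_j$ with its weights. This has three consequences.

\textbf{(R1)} Workers outside $A$ never change $T$. So the sets $T_j$ and their weights depend only on reports from $A$. Our mechanisms use nothing else from the simulation.

\textbf{(R2)} We have $w(T)=f(T)$ and $f(K)\le w(K)$. Lemma~\ref{lem:basic}(i) gives $w(Z)\le f(Z)$ for $Z\subseteq T$.

\textbf{(R3)} Suppose workers join $A$ independently. Then the coin of $i$ can be tossed after $w_i$ and her status as a candidate have been determined.

In this section we use the \emph{anchor rule}: $j$ is open to $i$ if $T_j=\emptyset$, $\{i\}\in\F_j$ and $c_{ij}\le B_j$. Let $J$ be the set of requesters that end with $T_j\ne\emptyset$. For $j\in J$, call the member $t_j$ of $T_j$ its \emph{anchor}, and set $a_j=w_{t_j}>0$. For other requesters set $a_j=0$. Let $a=\sum_ja_j=f(T)$.

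\subsection{Design of LOG}
The sub-mechanism LOG receives the anchors and a pool $R\subseteq N\setminus T$. An \emph{outcome} is an assignment $S$ of pool workers to requesters in $J$, together with \emph{credits} $u_i\ge0$ such that
\begin{equation}\label{eq:credit}
\begin{aligned}
u(Z)&\le f(Z\mid T)&&\text{for all }Z\subseteq S\cap R,\\
u_i&\le a_j&&\text{for all }i\in S_j\cap R.
\end{aligned}
\end{equation}
The credits divide the common objective among the requesters. Requester $j\in J$ earns the \emph{bonus} $\phi_j(u(S_j))$, where
\[
\phi_j(x)=B_j\max\Big\{0,\ \ln\frac{a_j+x}{b\,a_j}\Big\}.
\]
There are two variants. The \emph{plain} variant has $b=1$. The \emph{anchored} variant has $b=2$ and gives each $j\in J$ one more option: it may take $S_j=\{t_j\}$ and earn the bonus $B_j$.

The \emph{score} of an outcome is its total bonus minus its total reported cost. LOG chooses an outcome of maximum score $\Gamma$ and, among those, one that hires the most anchors. A maximum exists because there are finitely many assignments and the credits range over compact sets. Let $\Gamma_{-i}$ be the best score of an outcome that does not hire $i$. If $j$ hires $i$, it pays her reported cost plus $\Gamma-\Gamma_{-i}$.

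\begin{lemma}\label{lem:vcg}
For fixed anchors, weights and pool, both variants of LOG are admissible.
\end{lemma}
\begin{proof}
These are VCG payments. The utility of $i$ is the score of the chosen outcome, evaluated with her true costs, minus $\Gamma_{-i}$. A truthful report maximizes this quantity and makes it nonnegative.

Deleting a hired worker $i\in S_j$ leaves an outcome, whose score is at most $\Gamma_{-i}$. So her wage is at most the resulting drop in the bonus of $j$. For an anchor this drop is $B_j$. Otherwise let $x=u(S_j)$. If $x=0$, every drop is zero. If $x>0$, the drop is at most
\[
B_j\ln\frac{a_j+x}{a_j+x-u_i}\le\frac{B_ju_i}{a_j+x-u_i}\le\frac{B_ju_i}{x},
\]
because $u_i\le a_j$. These bounds sum to $B_j$ over $i\in S_j$.
\end{proof}

Now let $(S,u)$ be the outcome chosen under truthful reports, and let $\Pi_j$ be the bonus of $j$. Define
\[
X_j=(O_j\cap R)\setminus(K\cup S),\qquad X=\textstyle\bigcup_jX_j .
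\]
Order $X$ by index and set $u'_i=f(i\mid K\cup S\cup X_{<i})$. By (R2),
\begin{equation}\label{eq:cover}
f(K\cup S\cup X)\le w(K)+f(S)+u'(X).
\end{equation}

\begin{lemma}\label{lem:exchange}
If $j\notin J$, then $u'(X_j)=0$. If $j\in J$, then $\phi_j(u'(X_j))\le\Pi_j+B_j$.
\end{lemma}
\begin{proof}
A worker $i\in X_j$ is not a candidate, although $\{i\}\in\F_j$ and $c_{ij}\le B_j$. So either $w_i=0$ or the anchor of $j$ was scanned before her. In both cases $u'_i\le w_i\le a_j$. This proves the first claim.

For $j\in J$, replace $S_j$ by $X_j$ with credits $u'$, and keep everything else. This is an assignment, because $X_j\subseteq O_j$ and nobody in $X_j$ was hired. To check \eqref{eq:credit}, take a set $Z$ of pool workers in the new assignment and let $Z_0=Z\setminus X_j\subseteq S$. Then $u(Z_0)\le f(Z_0\mid T)$. Since $T\cup Z_0\subseteq K\cup S$, submodularity gives $u'(Z\cap X_j)\le f(Z\cap X_j\mid T\cup Z_0)$. The two bounds add up to $f(Z\mid T)$.

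The new outcome cannot have a higher score. Costs are nonnegative and $X_j$ costs $j$ at most $B_j$, so the second claim follows.
\end{proof}

\subsection{Design of MUSE-D and MUSE-R}
\textbf{MUSE-D} runs REHEARSE with $A=N$ and the anchor rule, omitting the test $c_{ij}\le B_j$. It then runs the anchored variant of LOG with $R=N\setminus T$.

\textbf{MUSE-R} runs SINGLE with probability $5/7$. Otherwise it puts each worker in $A$ independently with probability $1/3$ and runs REHEARSE with the anchor rule. It then runs the plain variant of LOG with $R=N\setminus A$.

\begin{theorem}\label{thm:general}
Let $f$ be monotone submodular and let the families $\F_j$ be arbitrary downward-closed families.
(a) MUSE-D is deterministic and admissible. It is a $16$-approximation if $c_{ij}\le B_j$ whenever $\{i\}\in\F_j$.
(b) MUSE-R is admissible and is a $20$-approximation for all costs.
\end{theorem}
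\begin{proof}
(a) The anchors do not depend on any report, so Lemma~\ref{lem:vcg} gives admissibility. Under the cost assumption the omitted test always holds, so Lemma~\ref{lem:exchange} applies, with $K=T$.

For $j\in J$, let $h_j=a_j$ if $j$ hires its anchor, and $h_j=u(S_j)$ otherwise. In the second case $h_j>a_j$. Indeed, if $h_j\le a_j$, the bonus of $j$ is zero. Switching $j$ to its anchor would then not lower the score and would hire one more anchor. By (R2) and \eqref{eq:credit},
\[
a\le\sum_{j\in J}h_j\le f(S\cap T)+f(S\cap R\mid T)\le f(S).
\]
If $j$ hires its anchor, Lemma~\ref{lem:exchange} gives $u'(X_j)\le(2e^2-1)a_j$. Otherwise it gives $u'(X_j)\le e(a_j+h_j)-a_j\le(2e-1)h_j$. In both cases $u'(X_j)\le14h_j$. Since $O\subseteq K\cup S\cup X$, \eqref{eq:cover} yields
\[
\OPT\le a+f(S)+14f(S)\le16f(S).
\]

(b) Fix the coins. In the sampling branch, workers in $A$ are never hired, and by (R1) the others cannot affect the anchors. So the mechanism is admissible by Lemma~\ref{lem:vcg}.

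Let $S$ be the output of the sampling branch. With $b=1$, Lemma~\ref{lem:exchange} gives $u'(X_j)\le(e-1)a_j+e\,u(S_j)$. Also $u(S)\le f(S\mid T)\le f(S)$. Since $O\cap R\subseteq K\cup S\cup X$, \eqref{eq:cover} yields
\[
f(O\cap R)\le w(K)+(e-1)a+(1+e)f(S).
\]
Lemma~\ref{lem:basic}(i), applied to the marginal values along $O$, gives $\E f(O\cap R)\ge\frac23\OPT$. By (R3), $\E w(K)=3\E a$. By Lemma~\ref{lem:single}, $a=f(T)\le2f(S^0)$. Therefore
\begin{align*}
\OPT&\le3(e+2)f(S^0)+\tfrac32(1+e)\E f(S)\\
&\le20\big(\tfrac57f(S^0)+\tfrac27\E f(S)\big).\qedhere
\end{align*}
\end{proof}

With conflict graphs and zero costs, the problem contains maximum independent set. So a polynomial-time constant ratio should not be expected at this level of generality.

\section{The Matroid Setting}\label{sec:matroid}
In this section every $\F_j$ is the family of independent sets of a matroid. To obtain polynomial running time we replace LOG by posted menus. Two questions arise. (1) Given a wage level for each requester, how much value can menus collect? (2) How can a sample determine all $m$ levels? The sub-mechanism HIRE answers the first, and a longer rehearsal answers the second.

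\subsection{Design of HIRE}
HIRE (Algorithm~\ref{alg:hire}) receives a pool $R$ and a \emph{target} $U_j\ge0$ for each requester. Requester $j$ offers wages that would use up its budget on value $U_j$. For fixed inputs, HIRE is admissible.

\begin{algorithm}[t]
\footnotesize
\caption{\textbf{HIRE}$(R,U_1,\dots,U_m)$}\label{alg:hire}
$S_j\leftarrow\emptyset$ for all $j$\;
\For{$i\in R$ in greedy order relative to $S=\bigcup_jS_j$}{
 $g_i\leftarrow f(i\mid S)$\;
 \If{$g_i>0$}{
  $p_{ij}\leftarrow B_j\min\{1,g_i/U_j\}$ for all $j$, with $p_{ij}=B_j$ if $U_j=0$\;
  Each $j$ with $S_j\cup\{i\}\in\F_j$ and remaining budget at least $p_{ij}$ offers $p_{ij}$\;
  If $i$ takes the offer of $j$, add $i$ to $S_j$\;
 }
}
\end{algorithm}

\begin{lemma}\label{lem:hire}
Let $F$ be an assignment of workers in $R$ with $c_{ij}\le B_j$ for all $i\in F_j$. Let $u\ge0$ satisfy $u(Z)\le f(Z)$ for all $Z\subseteq F$. Define
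\[
Y_j=\sum_{i\in F_j}\big(u_i-c_{ij}U_j/B_j\big)^+ .
\]
Then the output of HIRE satisfies $3f(S)\ge\sum_j\min\{U_j,Y_j\}$.
\end{lemma}
\begin{proof}
Let $H_j=g(S_j)$, so that $\sum_jH_j=f(S)$. Call $j$ \emph{exhausted} if some wage $p_{ij}$ exceeded its remaining budget. Such a requester had already hired someone, since $p_{ij}\le B_j$. Its wages are nonincreasing, so it had spent at least $p_{ij}$, and hence more than $B_j/2$. If $U_j>0$, its spending is at most $B_jH_j/U_j$. Thus $U_j\le2H_j$ for every exhausted $j$.

Let $Q$ be the set of the other requesters. For $j\in Q$, let $Z_j\subseteq F_j$ contain the workers whose term in $Y_j$ is positive, and let $Z=\bigcup_{j\in Q}Z_j$. Consider an unhired $i\in Z_j$ with $g_i>0$. One possibility is that $S_j$ spanned $i$ when she was scanned. By Lemma~\ref{lem:basic}(iii), such workers have total $g$-weight at most $H_j$. Otherwise she declined the offer of $j$. Then $p_{ij}<c_{ij}\le B_j$, which gives $g_i<c_{ij}U_j/B_j$. By Lemma~\ref{lem:basic}(ii),
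\[
u(Z)\le f(Z)\le f(S)+\sum_{j\in Q}\Big(H_j+\sum_{i\in Z_j}\frac{c_{ij}U_j}{B_j}\Big).
\]
Hence $\sum_{j\in Q}Y_j\le f(S)+\sum_{j\in Q}H_j$. Add the bounds $U_j\le 2H_j$ for the exhausted requesters.
\end{proof}

The proof does not depend on which acceptable offer a worker takes.

\subsection{Design of MUSE-M}
In REHEARSE, let $V_j^i$ be the value of $w(T_j)$ just before $i$ is scanned, and let $V_j$ be its final value. Under the \emph{matroid rule}, $j$ is open to $i$ if
\begin{equation}\label{eq:open}
T_j\cup\{i\}\in\F_j,\qquad c_{ij}\le B_j,\qquad 4c_{ij}V_j^i\le B_jw_i .
\end{equation}

\textbf{MUSE-M} runs SINGLE with probability $3/8$. Otherwise it puts each worker in $A$ independently with probability $9/10$ and runs REHEARSE with the matroid rule. It then runs HIRE on $R=N\setminus A$ with targets $U_j=V_j/5$.

\begin{theorem}\label{thm:matroid}
For monotone submodular $f$, matroid constraints and arbitrary costs, MUSE-M is admissible and is a $600$-approximation. It runs in polynomial time with $O(n^2)$ value queries and $O(nm)$ independence queries.
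\end{theorem}

Before proving the theorem, we show that the unsampled candidates contain a good assignment $F$ for Lemma~\ref{lem:hire}. Let $C_j=K_j\setminus T_j$, $C=\bigcup_jC_j$ and $\mu=\E w(K)$. By (R3),
\[
\E w(T)=0.9\mu,\qquad \E w(C)=0.1\mu .
\]

\begin{lemma}\label{lem:opt}
$\OPT\le5.5\mu$.
\end{lemma}
\begin{proof}
Consider $i\in O_j\setminus K$ with $w_i>0$. Since $c_{ij}\le B_j$, the first or third condition in \eqref{eq:open} fails. By Lemma~\ref{lem:basic}(iii), the workers of $O_j\setminus K$ who fail the first have total weight at most $V_j$. Those who fail the third have $w_i<4c_{ij}V_j/B_j$, so their total weight is at most $4V_j$. Lemma~\ref{lem:basic}(ii) gives $\OPT\le w(T)+w(C)+5w(T)$. Take expectations.
\end{proof}

Order $K$ by scanning time and let $u_i=f(i\mid K_{<i})\le w_i$. Call a candidate of $j$ \emph{fresh} if the earlier candidates of $j$ do not span her in the matroid of $j$. Let $K_j^*$ be the set of fresh candidates of $j$, let $K^*=\bigcup_jK_j^*$, and let $F_j=K_j^*\setminus A$. Each $K_j^*$ is independent, so $F$ and $u$ satisfy the hypotheses of Lemma~\ref{lem:hire}.

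\begin{lemma}\label{lem:fresh}
$\E u(F)\ge0.08\mu$.
\end{lemma}
\begin{proof}
Each member of the independent set $T_j$ is spanned by the fresh candidates of $j$ scanned no later than her. Lemma~\ref{lem:basic}(iii) gives $w(K_j^*)\ge w(T_j)$, so $w(K\setminus K^*)\le w(C)$. Also $u(K)=f(K)\ge f(T)=w(T)$. Hence $u(K^*)\ge w(T)-w(C)$, which has expectation $0.8\mu$. Both $u_i$ and the freshness of $i$ are determined before her coin is tossed. So $\E u(F)=0.1\,\E u(K^*)$.
\end{proof}

The next quantity measures how far the sample underestimates the candidates of $j$. Let
\[
D_j=\max_P\big(w(P\cap C_j)-\tfrac15w(P\cap T_j)\big),
\]
where $P$ ranges over the prefixes of $K_j$, including the empty one. The $D_j$ need not be small individually, but SINGLE pays for their sum.

\begin{lemma}\label{lem:walk}
$\sum_j\E D_j\le1.8f(S^0)$.
\end{lemma}
\begin{proof}
By (R3), we may read the coins of the successive candidates of $j$ from an infinite independent sequence reserved for $j$. Let $\xi_s=1$ if its $s$-th coin says ``not sampled'', and $\xi_s=-1/5$ otherwise. The $\xi_s$ are i.i.d.\ with mean $-0.08$ and variance $0.1296$. Let $M=\sup_{t\ge0}\sum_{s\le t}\xi_s$.

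Kingman's inequality \cite{kingman} states that a random walk with i.i.d.\ steps of mean $-\nu<0$ and finite variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\nu)$. Hence $\E M\le0.81$.

Let $\omega_j$ be the weight of the first candidate of $j$, or zero if there is none. The weights along $K_j$ are nonincreasing, so summation by parts gives $D_j\le\omega_jM$. The value $\omega_j$ is determined before any coin reserved for $j$ is read. Thus $\E D_j\le0.81\,\E\omega_j$.

Let $Z$ consist of those first candidates who are sampled. By (R3), $\E w(Z)=0.9\sum_j\E\omega_j$. By (R2) and Lemma~\ref{lem:single}, $w(Z)\le f(Z)\le2f(S^0)$. Hence $\sum_j\E D_j\le0.81\cdot2f(S^0)/0.9$.
\end{proof}

Early candidates passed a more generous cost test than HIRE will apply. The next lemma bounds the resulting loss.

\begin{lemma}\label{lem:price}
$\min\{U_j,Y_j\}\ge u(F_j)-D_j-V_j/25$ for every $j$.
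\end{lemma}
\begin{proof}
Taking $P=K_j$ in the definition of $D_j$ gives $U_j\ge w(C_j)-D_j\ge u(F_j)-D_j$. It remains to bound $Y_j$.

For $i\in C_j$, let $\theta_i=\min\{1,V_j/(20V_j^i)\}$, with $\theta_i=1$ if $V_j^i=0$. By \eqref{eq:open} and $u_i\le w_i$, we have $\min\{u_i,c_{ij}U_j/B_j\}\le\theta_iw_i$. Therefore
\[
u(F_j)-Y_j\le\sum_{i\in C_j}\theta_iw_i=\int_0^1w(\{i\in C_j:\theta_i>y\})\,dy .
\]
Fix $y\in(0,1)$ for which the set in the integrand is nonempty, and let $i$ be its last member. The prefix of $K_j$ ending at $i$ contains this set. The sampled part of that prefix has weight $V_j^i\le V_j\min\{1,1/(20y)\}$. So the integrand is at most $D_j+\frac15V_j\min\{1,1/(20y)\}$. The integral is then at most
\[
D_j+\frac{V_j}{5}\cdot\frac{1+\ln20}{20}\le D_j+\frac{V_j}{25}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
(1) Admissibility: Fix the coins. In the sampling branch, workers in $A$ are never hired. By (R1), the others cannot affect the targets, and HIRE is admissible.

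(2) Running time: Each greedy scan uses $O(n^2)$ value queries and tests each worker--requester pair at most once.

(3) Approximation: Let $S$ be the output of HIRE. Lemmas~\ref{lem:hire}, \ref{lem:fresh}, \ref{lem:walk} and \ref{lem:price} give
\[
3\E f(S)\ge0.08\mu-1.8f(S^0)-\tfrac{0.9}{25}\mu=0.044\mu-1.8f(S^0).
\]
By Lemma~\ref{lem:opt},
\begin{align*}
\OPT&\le125\big(3\E f(S)+1.8f(S^0)\big)\\
&=600\big(\tfrac58\E f(S)+\tfrac38f(S^0)\big).\qedhere
\end{align*}
\end{proof}

\section{The Large Market Setting}\label{sec:large}
We now return to group caps and give a mechanism that collects no bids. Workers arrive in uniformly random order, which the platform can arrange itself. We assume that $n$ and a bound $\bar v\ge\max_if(\{i\})$ are known, and we scale values so that $\bar v=1$.

Requester $j$ keeps an \emph{account} for its budget, with balance $W_j$. It also keeps one for each cap $\tau_{lj}\ge1$, with balance $W_{lj}$. Let $d\le m(L+1)$ be the total number of accounts. Balances are measured as fractions of the budget or cap and are refilled at a steady rate. The \emph{shadow price} of account $r$ is $\lambda_r=1/(\epsilon W_r)$, where $0<\epsilon\le1/8$ is a parameter.

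MUSE-L (Algorithm~\ref{alg:large}) chooses wages so that every offer to worker $i$ has the same total shadow price $z_iv_i$, where $v_i$ is her marginal value on arrival. For general submodular $f$ we set $z_i=1$. For additive $f$, we draw $z_i$ independently with density $1/(1-z)$ on $[0,\beta]$, where $\beta=1-1/e$. In the additive case, a requester needs only its own accounts and the public data $n,\bar v,v_i,z_i$ and the worker's group.

\begin{algorithm}[t]
\footnotesize
\caption{\textbf{MUSE-L}$(\epsilon)$}\label{alg:large}
Set every balance to $\epsilon$, and let $\Delta=(1-\epsilon)/n$\;
\For{each arriving worker $i$, with group $G_l$}{
 Add $\Delta$ to every balance and update the shadow prices\;
 $v_i\leftarrow f(i\mid S)$, and choose $z_i$\;
 Each $j$ with $\tau_{lj}\ge1$ offers $p_{ij}=\frac{B_j}{\lambda_j}\big(z_iv_i-\frac{\lambda_{lj}}{\tau_{lj}}\big)$ if this is nonnegative\;
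 If $i$ takes the offer of $j$, add her to $S_j$, subtract $p_{ij}/B_j$ from $W_j$, and subtract $1/\tau_{lj}$ from $W_{lj}$\;
}
\end{algorithm}

\begin{theorem}\label{thm:large}
Under group caps, MUSE-L respects all caps and is admissible. For additive $f$,
\[
\E f(S)\ge(1-1/e)(1-8\epsilon)\OPT-2d\bar v/\epsilon^2 .
\]
For monotone submodular $f$,
\[
\E f(S)\ge\tfrac12(1-8\epsilon)\OPT-d\bar v/\epsilon^2 .
\]
\end{theorem}

Anari \emph{et al.} \cite[Sec.~6]{agn} proved that no truthful budget-feasible mechanism, even a randomized one, guarantees more than the fraction $1-1/e$ for one buyer with additive values as $v_{\max}/\OPT\to0$. So the first bound is optimal in the limit $d\bar v/\OPT\to0$ followed by $\epsilon\to0$. In this limit, separate budgets, caps and unrelated costs cause no additional loss.

We first prove two lemmas. Let $\lambda_{r,t}$ be the shadow price faced by the $t$-th worker, and let $\Lambda=\Delta\sum_t\sum_r\lambda_{r,t}$.

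\begin{lemma}\label{lem:account}
All balances stay positive, and
\[
\Lambda\le\frac1{1-\epsilon}\sum_{i\in S}z_iv_i+\frac d{\epsilon^2}.
\]
\end{lemma}
\begin{proof}
When $i$ is hired, the withdrawals $x_r\ge0$ satisfy $\sum_r\lambda_rx_r=z_iv_i\le1$. Hence $x_r\le\epsilon W_r$, and balances stay positive.

Consider the potential $\epsilon^{-1}\sum_r\ln W_r$. The deposit at time $t$ raises it by at least $\Delta\sum_r\lambda_{r,t}$, since $\ln W-\ln(W-\Delta)\ge\Delta/W$. Hiring $i$ lowers it by at most $z_iv_i/(1-\epsilon)$, since $-\ln(1-y)\le y/(1-\epsilon)$ for $0\le y\le\epsilon$. The potential starts at $-d\epsilon^{-1}\ln(1/\epsilon)\ge-d/\epsilon^2$. It ends at most zero, because each account receives $1$ in total.
\end{proof}

For $i\in O_j\cap G_l$, let $x_{ir}$ be what hiring her for $j$ at cost would withdraw from account $r$. This is $c_{ij}/B_j$ for the budget of $j$, $1/\tau_{lj}$ for its cap on $G_l$, and zero elsewhere. Then $\sum_{i\in O}x_{ir}\le1$ for all $r$. Obtain $O'$ from $O$ by deleting every worker with some $x_{ir}>\epsilon^2$. At most $d/\epsilon^2$ workers are deleted, so $f(O')\ge\OPT-d/\epsilon^2$.

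For $i\in O'$ arriving at time $t$, let $\ell_i=\sum_r\lambda_{r,t}x_{ir}$. If $z_iv_i\ge\ell_i$, then her requester $j$ in $O$ offers $p_{ij}\ge c_{ij}$, so \emph{some} requester hires her.

\begin{lemma}\label{lem:order}
For all fixed numbers $u_i\ge0$,
\[
\E\sum_{i\in O'}(u_i-\ell_i)^+\ge(1-7\epsilon)u(O')-\E\Lambda .
\]
\end{lemma}
\begin{proof}
Fix a time $t$. Let $N_t$ be the set of the $k=n-t+1$ workers not served before $t$, and let $s=k/n$. Define the loads $\rho_r=s^{-1}\sum_{i\in O'\cap N_t}x_{ir}$. For $i\in O'\cap N_t$, whose two accounts in $O$ are $r$ and $r'$, set
\[
y_{i,t}=\frac{1-\epsilon}{\max\{1,\rho_r,\rho_{r'}\}}\in[0,1].
\]
Then $\sum_{i\in O'\cap N_t}y_{i,t}x_{ir}\le(1-\epsilon)s=k\Delta$ for every account $r$. Write $y_i$ for $y_{i,t}$ at the arrival time of $i$.

The history before $t$ determines $N_t$ and the prices $\lambda_{r,t}$. Given that history, the $t$-th worker is uniform in $N_t$. So her expected contribution to $\sum_{i\in O'}y_i\ell_i$ is at most $\Delta\sum_r\lambda_{r,t}$. Summing over $t$ gives $\E\sum_{i\in O'}y_i\ell_i\le\E\Lambda$.

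Next condition only on $i\in O'$ arriving at time $t$. Each other worker lies in $N_t$ with probability at most $s$, and these events have nonpositive covariances. Their contribution to $s\rho_r$ therefore has mean at most $s$ and variance at most $s\sum_{i'\in O'}x_{i'r}^2\le s\epsilon^2$. Worker $i$ contributes at most $\epsilon^2$. Hence
\[
\E(\rho_r-1)^+\le\frac{\epsilon^2}{s}+\frac{\epsilon}{2\sqrt s}.
\]
Since $y_i\ge1-\epsilon-\min\{1,(\rho_r-1)^++(\rho_{r'}-1)^+\}$, her conditional expectation of $y_i$ is at least
\[
1-\epsilon-\min\Big\{1,\frac{2\epsilon^2}{s}+\frac{\epsilon}{\sqrt s}\Big\}\ge1-\epsilon-\frac{3\epsilon}{\sqrt s}.
\]
Her arrival time is uniform and $\frac1n\sum_{k=1}^n\sqrt{n/k}\le2$, so $\E y_i\ge1-7\epsilon$. The lemma follows from $(u_i-\ell_i)^+\ge y_i(u_i-\ell_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
(1) Admissibility: For a fixed order and fixed $z_i$, no worker affects her own menu. Each account receives $1$ in total and stays positive, so all budgets and caps hold.

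(2) Additive values: For fixed $v,\ell\ge0$, direct integration gives
\[
\E_z\big[(1-z)v\,\mathbf{1}\{zv\ge\ell\}\big]=(\beta v-\ell)^+ .
\]
Since $z_i$ is independent of $\ell_i$,
\[
\E\sum_{i\in S}(1-z_i)v_i\ge\E\sum_{i\in O'}(\beta v_i-\ell_i)^+ .
\]
Apply Lemma~\ref{lem:order} with $u_i=\beta v_i$, and then Lemma~\ref{lem:account}. Moving the terms $z_iv_i/(1-\epsilon)$ to the left gives
\[
\frac{\E f(S)}{1-\epsilon}\ge\beta(1-7\epsilon)f(O')-\frac d{\epsilon^2}.
\]
Multiply by $1-\epsilon$ and use $f(O')\ge\OPT-d/\epsilon^2$.

(3) Submodular values: Order $O'$ by index, and let $u_i=f(i\mid O'_{<i})$ and $Z=\{i\in O':u_i>\ell_i\}$. An unhired $i\in Z$ has $f(i\mid S)\le v_i<\ell_i$. By Lemma~\ref{lem:basic}, $u(Z)\le f(S)+\ell(Z)$, that is, $\sum_{i\in O'}(u_i-\ell_i)^+\le f(S)$. Since $\sum_{i\in S}v_i=f(S)$, Lemmas~\ref{lem:account} and \ref{lem:order} give
\[
\frac{2\,\E f(S)}{1-\epsilon}\ge(1-7\epsilon)f(O')-\frac d{\epsilon^2},
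\]
and the bound follows in the same way.
\end{proof}

\section{The Requester-Dependent Value Setting}\label{sec:spread}
The results above allow any range of values across workers. We now show that a range of values across requesters does cause a loss. Let assigning $i$ to $j$ yield a public value $v_{ij}>0$, and let the objective be the sum of these values. Suppose that $\max_jv_{ij}\le\kappa\min_jv_{ij}$ for every worker, and let $\gamma=1+\lfloor\log_2\kappa\rfloor$.

\begin{theorem}\label{thm:spread}
There is an admissible $40\gamma$-approximation for downward-closed constraints, and an admissible polynomial-time $1200\gamma$-approximation for matroids. No admissible mechanism has a ratio below $\gamma/2$ on all instances with $\gamma$ requesters.
\end{theorem}
\begin{proof}
(1) Upper bounds: Let $v_i^*=\max_jv_{ij}$, and give the pair $(i,j)$ the class $\lfloor\log_2(v_i^*/v_{ij})\rfloor\in\{0,\dots,\gamma-1\}$. Choose a class $h$ uniformly at random, and restrict each $\F_j$ to the workers $i$ for which $(i,j)$ has class $h$. Give worker $i$ the common value $2^{-h-1}v_i^*$, which lies in $[v_{ij}/2,v_{ij}]$ for every remaining pair. The new optimum has expectation at least $\OPT/(2\gamma)$. Run MUSE-R or MUSE-M.

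(2) Lower bound: Take one worker and requesters $j=0,\dots,\gamma-1$, where $j$ has budget $2^{-j}$ and values the worker at $2^j$. In instance $k\in\{0,\dots,\gamma-1\}$, her cost is $2^{-k}$ for every requester, so $\OPT=2^k$.

Fix a deterministic admissible mechanism. It pays the same wage $p$ in all instances in which it hires her, since otherwise the lower-paid type would imitate the higher-paid one. If it hires her in instance $k$, then $p\ge2^{-k}$. The hiring requester has budget at least $p$, so the value is at most $1/p$. The fractions of $\OPT$ obtained in the $\gamma$ instances therefore sum to at most $\sum_{k:\,2^{-k}\le p}2^{-k}/p\le2$. The same bound holds in expectation for a distribution over such mechanisms. So in some instance the expected fraction is at most $2/\gamma$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For a common monotone submodular objective, truthful hiring loses only a constant factor, even with any number of separate budgets, arbitrary downward-closed compatibility constraints and unrelated private costs. For matroid constraints a constant factor is attainable in polynomial time. For additive values and group caps in large markets, posted wages match the optimal single-buyer ratio.

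We do not claim that the constants $16$, $20$ and $600$ are tight, and we report no experiments. We leave open whether a deterministic mechanism for unrelated costs can achieve a constant ratio in polynomial time, or when costs may exceed budgets. We also leave open whether a constant ratio is possible for XOS objectives, for which the exchange argument of Lemma~\ref{lem:exchange} fails.

\end{document}
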